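# EnvAudit by Interpolation: Proving the Gain Certificate Without a Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Does bounding the gain of one policy over another require running the two side by side? For the progress tasks of EnvAudit, it does not. Once the value function is interpolated linearly between states, its Bellman equation becomes a substitution, $v_{n+1}(i,d)=v_n(i+b_i+\eta d,\,d)$. One induction on slopes then gives both gain bounds, their attainment, and the comparison between two training sources. The argument needs no joint process, non-crossing invariant, or estimate between distant states. We also give short proofs of the source enclosure, the completion thresholds, and the budget reversal, so the whole end-to-end certificate is recovered with its original hypotheses and constants. The results are EnvAudit's; the contribution is the simpler proof.

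## 1 Introduction

EnvAudit (Anonymous, 2026) bounds the value of a prescribed training run before the run takes place. Training raises the probability of a helpful action by some amount $d$, and the target task rewards progress along a chain of $H$ steps. The main theorem traps the resulting gain between two geometric sums and shows that both can be attained. Combined with an estimate of $d$, it shows that the better of two training sources can depend on the budget.

**The question and the obstacle.** *Can the gain bounds be read directly from the Bellman equation?* Two policies visit different states, while the hypotheses compare only neighboring states. The original proof bridges this gap with a coupling. It builds both trajectories from common random numbers, proves that they never cross, extends the rate bound to distant states, and iterates a drift inequality for the distance between them.

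**Main contribution.** We replace that construction with one observation. If $f$ is linear on $[i,i+1]$ and $0\le p\le1$, then

$$(1-p)f(i)+pf(i+1)=f(i+p). \tag{1}$$

An interpolated value function therefore treats a unit step taken with probability $p$ as a deterministic step of length $p$. The certificate follows in three steps:

1. The chain rule for difference quotients bounds every slope of the return as a function of $d$ (Theorem 1).
2. A recursion for the training residual locates $d$ (Lemma 2).
3. The ratio of two slopes gives the completion thresholds and the budget reversal (Corollary 3 and Theorem 4).

Results are numbered as in EnvAudit. No proof below uses a result from that paper or from any other reference.

## 2 Related work

**The original certificate: the closest work.** The model, the four results, and the attaining kernels come from EnvAudit. Its coupling argument is the only earlier proof of Theorem 1 that we know. Section 6 compares the two proofs.

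**Value differences and perturbation bounds.** Bounding differences of a value function by induction is the method of the Markov reward approach (van Dijk & Puterman, 1988). Related estimates are standard for Lipschitz decision processes (Hinderer, 2005; Pirotta et al., 2015). Rudolf & Schweizer (2015) bound the effect of a kernel perturbation by a geometric sum, under a contraction assumption. Their estimate bounds a distance from above and gives no positive lower bound on a gain. Chafaï & Joulin (2013) replace coupling by a gradient identity for continuous-time birth–death processes. Our bound on slopes in the state is an elementary discrete-time counterpart of their gradient estimate.

**Interpolation and transport.** Identity (1) is the classical description of the upwind scheme as linear interpolation along a characteristic (Courant et al., 1952). Delarue & Lagoutière (2007) analyze that scheme by viewing it as a Markov chain. We use the same correspondence in the opposite direction. It lets one formula do the work of both a gradient identity and a perturbation identity.

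## 3 Complete utility and the supplied information

Fix a target world, shared by all policies, and let $J(d)\in[0,1]$ be the success probability of a policy $\pi_d$. The base policy is $\pi_0$.

With budget $B$, training on source $a$ finishes with a supplied probability $q_a(B)$. A finished run returns a fixed policy $\pi_{d_a}$, and an unfinished run returns $\pi_0$. Whether the run finishes has no effect on $d_a$ or on the world. The completed gain and the complete utility are thus

$$g_a=J(d_a)-J(0),\qquad V_a(B)=q_a(B)\,g_a. \tag{2}$$

The world is known only through the constraints of the next section. Every bound holds in all worlds that satisfy them.

## 4 A progress certificate from one recursion

The task starts in state $0$ of $\{0,\dots,H\}$ and lasts $H\ge1$ steps. From $i<H$, the state either stays at $i$ or moves to $i+1$. It moves with probability $\lambda_i$ under action 0 and $\lambda_i+\eta$ under action 1, where

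$$\lambda_i\ge0,\qquad \lambda_i+\eta\le1,\qquad 0<\eta_l\le\eta\le\eta_u. \tag{3}$$

A run ending in state $i$ succeeds with probability $i/H$. The policies are

$$\pi_d(1\mid i)=\beta_i+d,\qquad \beta_i=\frac14+\frac{i}{4H},\qquad 0\le d\le\frac14. \tag{4}$$

With $b_i=\lambda_i+\eta\beta_i$, policy $\pi_d$ moves forward from $i$ with probability $b_i+\eta d\in[0,1]$. Neighboring rates satisfy

$$|b_{i+1}-b_i|\le\kappa\quad(0\le i\le H-2),\qquad 0\le\kappa\le1. \tag{5}$$

Write $S_n(c)=\sum_{j=0}^{n-1}c^j$, with $S_0=0$ and $0^0=1$, and put $G_\pm=S_H(1\pm\kappa)/H$.

**Theorem 1 (Gain bounds and attainment).** *Assume (3)–(5). For all $0\le d<d'\le1/4$,*

$$\eta G_-\le\frac{J(d')-J(d)}{d'-d}\le\eta G_+. \tag{6}$$

*In particular, if $0<d_l\le d\le d_u\le1/4$, then $g=J(d)-J(0)$ obeys*

$$\eta_ld_lG_-\le g\le\min\{1,\eta_ud_uG_+\}. \tag{7}$$

*If $\eta_l=\eta_u=1/4$, $d_l=d_u=d$, and $\kappa=1/(4H)$, then for every $H\ge1$ each bound in (7) is attained by a legal kernel.*

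**Proof of the bounds.** For $0\le n\le H$ and $i\in\{0,\dots,H-n\}$, let $v_n(i,d)$ be the expected state after $n$ steps of $\pi_d$ from $i$. Extend it to real $x\in[0,H-n]$ by linear interpolation. Then $v_0(x,d)=x$ and $J(d)=v_H(0,d)/H$. Conditioning on the first step and applying (1) gives

$$\boxed{\,v_{n+1}(i,d)=v_n(i+b_i+\eta d,\;d)\,}\qquad(0\le i<H-n). \tag{8}$$

Put $c_\pm=1\pm\kappa$, so that

$$0\le c_-\le1+b_{i+1}-b_i\le c_+. \tag{9}$$

We claim that the slopes (difference quotients) of $v_n$ lie in

$$[c_-^n,\;c_+^n]\ \text{ in the variable }x,\qquad[\eta S_n(c_-),\;\eta S_n(c_+)]\ \text{ in the variable }d. \tag{10}$$

For $n=0$ the slopes are $1$ and $0$, as required. Assume (10) for some $n<H$, and vary each input of (8).

- Raising $i$ by one moves the first argument on the right by an amount in $[c_-,c_+]$. The value therefore changes by an amount in $[c_-^{n+1},c_+^{n+1}]$.
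- Raising $d$ by $h$ moves the first argument by $\eta h$ and the second by $h$. Making these moves in turn, the total change lies between the two numbers $\eta h\,c_\pm^n+\eta h\,S_n(c_\pm)=\eta h\,S_{n+1}(c_\pm)$.

Every slope of the interpolant $v_{n+1}$ is a weighted average of the corresponding slopes at integer states. This proves (10) for $n+1$.

The case $n=H$, $x=0$ is (6). Applying (6) to the pair $0<d$ and using $g\le1$ gives (7).

**Proof of attainment.** Let $b_i=3/8+si$, with $s=-\kappa$ or $s=\kappa$. Since $b_i\in[1/8,5/8]$ and $\eta\beta_i\in[0,1/8]$, the rates $\lambda_i=b_i-\eta\beta_i$ lie in $[0,5/8]$ and are legal. The induction used $c_\pm$ only through (9), which now holds with $c_-=c_+=1+s$. Hence $g=\eta d\,S_H(1+s)/H$, which is $\eta dG_-$ or $\eta dG_+$. As $g\le1$, the second value equals the minimum in (7). ∎

**Where do the geometric sums come from?** Each step multiplies the slope in the state by a factor between $1-\kappa$ and $1+\kappa$. Each step also adds $\eta$ times a state slope to the slope in $d$. The first effect produces the powers, and the second sums them.

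## 5 From the slope bound to budgeted decisions

### 5.1 Enclosing the finite source by its residual

A source is a fixed list of binary labels, of which a fraction $u\in[1/2,3/4]$ are positive. With $\sigma$ the sigmoid, the learner runs

$$\theta_0=0,\qquad\theta_{k+1}=\theta_k+u-\sigma(\theta_k). \tag{11}$$

After $K$ updates it returns $\pi_{d_K}$, where $d_K=\sigma(\theta_K)-1/2$. Put $\delta_K=\frac12(13/16)^K$.

**Lemma 2 (Source enclosure).** *For all $K\ge0$, we have $\theta_K\in[0,\operatorname{logit}u]$ and*

$$u-\tfrac12-\delta_K\le d_K\le u-\tfrac12 .$$

**Proof.** The residual $e_k=u-\sigma(\theta_k)$ is also the step $\theta_{k+1}-\theta_k$. By the mean value theorem,

$$e_{k+1}=\bigl(1-\sigma'(\xi_k)\bigr)e_k$$

for some $\xi_k$ between $\theta_k$ and $\theta_{k+1}$. Since $0<\sigma'<1$, every residual lies in $[0,e_0]=[0,u-\frac12]$. Thus every $\sigma(\theta_k)$, and hence every $\sigma(\xi_k)$, lies in $[\frac12,u]$. On this range $\sigma'=\sigma(1-\sigma)\ge3/16$, so $0\le e_K\le(13/16)^Ke_0\le\delta_K$. ∎

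**The end-to-end certificate.** When $\delta_K<u-\frac12$, substituting Lemma 2 into (7) and (2) gives

$$q(B)\,\eta_l\bigl(u-\tfrac12-\delta_K\bigr)G_-\;\le\;V(B)\;\le\;q(B)\min\bigl\{1,\eta_u\bigl(u-\tfrac12\bigr)G_+\bigr\}. \tag{12}$$

### 5.2 Comparing sources by a ratio of slopes

Suppose the shifts of two sources satisfy

$$0<\underline d_B\le d_B\le\overline d_B<\underline d_A\le d_A\le\overline d_A\le\tfrac14 .$$

With $\Gamma=G_+/G_-$, EnvAudit's thresholds can be written as

$$r_{\mathrm B}=\frac1{1+\Gamma\,(\overline d_A/\underline d_B-1)},\qquad r_{\mathrm A}=\frac1{1+\Gamma^{-1}(\underline d_A/\overline d_B-1)}.$$

**Corollary 3 (Completion thresholds).** *We have $g_A>g_B>0$ and $0<r_{\mathrm B}\le g_B/g_A\le r_{\mathrm A}<1$. If $q_B>0$, then $q_A/q_B<r_{\mathrm B}$ implies $V_A<V_B$, and $q_A/q_B>r_{\mathrm A}$ implies $V_A>V_B$.*

**Proof.** By (6), the slopes $(g_A-g_B)/(d_A-d_B)$ and $g_B/d_B$ are positive, and their ratio lies in $[\Gamma^{-1},\Gamma]$. That is,

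$$\Gamma^{-1}\Bigl(\frac{d_A}{d_B}-1\Bigr)\le\frac{g_A}{g_B}-1\le\Gamma\Bigl(\frac{d_A}{d_B}-1\Bigr). \tag{13}$$

Inserting the bounds on the shifts, adding one, and inverting gives the bounds on $g_B/g_A$. By (2), $V_A-V_B$ has the sign of $q_A/q_B-g_B/g_A$. ∎

### 5.3 The budget reversal at every horizon

**Theorem 4 (Budget reversal).** *Let $H\ge1$, and assume (3)–(5) with $\eta=1/4$ and $\kappa=1/(4H)$. Sources A and B have 75 and 70 positive labels out of 100, and each is trained by $K=100$ updates (11). Let $C_H$ be the total cost of the audit, materials, updates, and return. Source B costs $C_H$. Source A costs $C_H+1$ with probability $9/25$ and $C_H$ otherwise. Under the return rule of Section 3, $g_A>g_B>0$ and*

$$0<V_A(C_H)<V_B(C_H),\qquad V_A(C_H+1)>V_B(C_H+1)>0.$$

**Proof.** Since $(13/16)^4<1/2$, we have $\delta_{100}<0.005$. Lemma 2 gives $d_A\in[0.245,0.25]$ and $d_B\in[0.195,0.2]$, so $1<d_A/d_B<13/10$.

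For $0\le j<H$, we have $(1-\kappa)^j\ge1-j\kappa\ge3/4$ and $(1+\kappa)^j\le(1-\kappa)^{-j}\le4/3$. Hence $\Gamma\le16/9$. Corollary 3 and (13) now give $g_B>0$ and

$$1<\frac{g_A}{g_B}\le1+\frac{16}9\cdot\frac3{10}=\frac{23}{15}<\frac{25}{16}.$$

The utilities $(V_A,V_B)$ equal $(\frac{16}{25}g_A,\,g_B)$ at budget $C_H$ and $(g_A,g_B)$ at budget $C_H+1$. Both orderings follow. ∎

## 6 What the new proof does and does not remove

**Steps that disappear.** Table 1 lists what each proof needs. EnvAudit also presents paired potentials and a relational proof rule. These restate its argument in locally checkable form, so we do not count them against it.

*Table 1: Ingredients of the two proofs.*

| Purpose | EnvAudit | This paper |
|---|---|---|
| Relate two policies | Joint process with the correct marginals | Vary $d$ in (8) |
| Control signs | Non-crossing invariant, proved by cases | $c_-\ge0$ |
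| Use the rate condition | Telescope it to all pairs of states | Use it only for neighbors |
| Obtain the sums | Derive and iterate a conditional drift bound | Slope induction (10) |
| Compare two sources | Reapply the coupling with a new baseline | Already contained in (6) |
| Enclose the learner | Invariant interval, contraction in $\theta$, transfer through $\sigma$ | One residual recursion |
| Reverse the ranking | Signed utility enclosure, evaluated at each budget | One bound on $g_A/g_B$ |

The original coupling argument is itself short, so the saving lies mainly in what must be constructed and verified. That argument tracks a random gap $D_t$ and must prove $D_t\ge0$ before it can replace $|D_t|$ by $D_t$. Recursion (8) has no such gap. Its only cost is the interpolation and the state slope carried through the induction.

**Scope.** The model is unchanged: a scalar learner, a constant policy shift, unit steps, and success proportional to progress. EnvAudit's Proposition 5 is a separate three-step example about the limits of static information. It plays no part in the certificate, and we do not revisit it.

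## 7 Discussion and conclusion

The constants in EnvAudit's gain theorem are the sensitivity bounds of the deterministic iteration $x\mapsto x+b(x)+\eta d$ with a $\kappa$-Lipschitz function $b$. The random task differs from that iteration only by a linear interpolation at each step, and interpolation preserves upper and lower slope bounds. This explains why randomness costs nothing in the constants and why affine rates attain them. The budget results then reduce to comparing two slopes of one function.

## AI use statement

An AI system developed the proofs and wrote this text. The proofs have not been refereed or checked by a proof assistant.

## Reproducibility statement

Sections 4 and 5 contain the complete proofs. Every numerical inequality in them can be checked by hand.
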